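# Meta Two-Sample Testing without a Related Task: Minimax Rates by Combining Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta two-sample testing uses $N$ auxiliary tasks, with $n$ samples each, to choose a kernel from a $D$-parameter class for a target task with only $m$ samples. The existing guarantee, for Meta-MKL, needs one auxiliary task that is $\gamma$-related to the target. It bounds the loss in the power criterion by roughly $2\gamma+\sqrt D\,n^{-1/3}+\sqrt N\,m^{-1/3}$. We prove an oracle inequality, for a new algorithm, in which the target need only be related to an affine combination of the auxiliary tasks.

In the limited-data regime $m\le\min(n,D)$ this has two consequences, both up to logarithmic factors. With one related task, the minimax loss is of order $\gamma+\sqrt{D/n}+(\log N)/m$. With tasks drawn from any distribution on an unknown $r$-dimensional linear space, no relatedness is needed, and the loss is of order $r/N+\sqrt{rD/(Nn)}+\sqrt{r/m}$. The second rate is optimal among algorithms that return linear combinations of kernels in the class. On the same problem, Meta-MKL can need exponentially many tasks in $r$.

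## 1 Introduction

A two-sample test decides whether two samples have the same distribution. Tests based on the maximum mean discrepancy (MMD) [2] depend on a kernel, which can be learned by maximizing a power criterion $J$ on a training split [3, 4]. This fails when the split is small compared with the number of kernel parameters.

Liu, Xu, Lu and Sutherland [1] proposed using auxiliary testing tasks. Their Meta-MKL algorithm learns one kernel per task, then fits a convex combination of these kernels to the target. Their main theorem compares the result with the kernel of a single task that resembles the target. The other tasks contribute nothing to the bound except a larger adaptation cost. They leave open a general analysis of what combination can gain.

We show that combining the *tasks* can gain exponentially more than combining their kernels. Our main result (Theorem 4) measures relatedness to affine combinations of tasks, with negative weights allowed. It pools their samples, and its adaptation cost depends on the effective dimension of the tasks involved. The table lists its consequences, omitting constants and logarithms of $m$ and $n$.

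| Setting | Loss in $J$ | Optimal among |
|---|---|---|
| One related task, Theorem 6 of [1] | $\gamma+\sqrt D\,n^{-1/3}+\sqrt N\,m^{-1/3}$ | |
| One related task, Theorem 10 of [1] | $\gamma+\sqrt D\,n^{-1/3}+\sqrt{\log N}\,m^{-1/3}$ | |
| One related task, Corollary 5 | $\gamma+\sqrt{D/n}+(\log N)/m$ | all algorithms |
| Random tasks of rank $r$, Theorem 6 | $r/N+\sqrt{rD/(Nn)}+\sqrt{r/m}$ | algorithms with output in the span of the class |

We also determine the best possible adaptation rate of Meta-MKL itself, which is $\sqrt{(\log N)/m}$. Even with unlimited samples per task, however, Meta-MKL can need $e^{\Omega(r)}$ tasks where our algorithm needs $O(r)$.

The closest earlier method is that of Mansour et al. [5] for supervised domain adaptation. They train on a net of convex mixtures of $N$ sources and select on the target, at a cost of order $\sqrt{N/m}$. We borrow this plan. Our additions are signed weights for the nonlinear criterion $J$, a data-dependent net that adapts to the dimension of the tasks, the guarantee for random tasks, and the lower bounds. The fast adaptation step uses the link between squared loss and test power of Kübler et al. [6], and $Q$-aggregation [7] with a sparsity prior in the style of [8]. Aggregated tests [9, 10, 11] also use many kernels, but they address a single task and do not bound the loss studied here.

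## 2 Preliminaries

A *task* is a pair $T=(P,Q)$ of probability measures. A sample of size $m$ from $T$ consists of $m$ independent pairs $(X_i,Y_i)\sim P\otimes Q$, and $\hat T$ is the pair of empirical measures. We write $Pg=\int g\,dP$ and $(g\otimes g)(x,x')=g(x)g(x')$. The letters $C,c$ denote positive absolute constants that may change between lines.

**Maximum mean discrepancy.** Let $k$ have feature map $\varphi(x)=k(x,\cdot)$. Put $\mu_P=\int\varphi\,dP$ and $M_P=\int\varphi\otimes\varphi\,dP$. The *witness* is $f=\mu_P-\mu_Q$. The squared MMD and the asymptotic variance of its $U$-statistic estimator are
$$
\eta=\|f\|^2,\qquad \sigma^2=4\big[\langle f,(M_P+M_Q)f\rangle-\langle f,\mu_P\rangle^2-\langle f,\mu_Q\rangle^2\big]. \tag{1}
$$
Equivalently, $\eta=Pf-Qf$ and $\sigma^2=4(\operatorname{Var}_Pf+\operatorname{Var}_Qf)$.

**Test power.** The criterion of [1, 3, 4] is $J(T;k)=\eta/\sigma$. We set it to $0$ if $\eta=0$, and to $\infty$ if $\sigma=0<\eta$. With the same conventions, let
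$$S(g)=\frac{|Pg-Qg|}{2\sqrt{\operatorname{Var}_Pg+\operatorname{Var}_Qg}}.$$
Then $J(T;k)=S(f)$ and $J(T;g\otimes g)=S(g)$.

Draw a uniform label $\ell\in\{\pm1\}$. Draw $Z$ from $P$ if $\ell=1$ and from $Q$ otherwise, and put $\mathcal R(g)=\mathbb E(\ell-g(Z))^2$. Simple linear regression gives the identity of [6, Lemma 1]:
$$
\min_{a,b\in\mathbb R}\mathcal R(ag+b)=\frac1{1+2S(g)^2}. \tag{2}
$$

**Kernel choice.** Given a class $\mathcal K$ and a target $T$, the *regret* of a kernel $k$ is
$$\operatorname{Reg}(k)=\max_{k^*\in\mathcal K}J(T;k^*)-J(T;k).$$
This is the quantity bounded in [1]. The chosen kernel is used in a permutation test on held-out data, so the level of the test does not depend on how it was chosen. As in [1], we assume that maximizers exist and can be chosen measurably.

## 3 Meta Two-Sample Testing by Combining Tasks

We observe independent samples of size $n$ from meta-tasks $T^1,\dots,T^N$, and of size $m$ from the target $T$. Fix a confidence parameter $\delta\in(0,1/2]$ and a variance floor $s\in(0,1]$. All kernels in $\mathcal K$ satisfy $k(x,x)\le1$.

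Tasks lie in the vector space of pairs of finite signed measures. On this space define the linear map $\Psi_k(P,Q)=(\mu_P,M_P,\mu_Q,M_Q)$, using the Hilbert–Schmidt norm for operators. It gives the seminorms
$$
\|T\|_k^2=\|\Psi_k(T)\|^2=\iint(k+k^2)\,(dP\,dP+dQ\,dQ),\qquad \|T\|_{\mathcal K}=\sup_{k\in\mathcal K}\|T\|_k. \tag{3}
$$
Every task has $\|T\|_{\mathcal K}\le2$.

**Definition 1 (Combined tasks).** For $w\in\mathbb R^N$, let $T_w=\sum_iw_iT^i$ and $\hat T_w=\sum_iw_i\hat T^i$. Call $w$ *affine* if $\sum_iw_i=1$. For any pair $A$ of signed measures, evaluate (1) at $A/\max(1,\|A\|_k/2)$ and set
$$\bar J(A;k)=\eta\big/\sqrt{\max(\sigma^2,s^2)}.$$

For a task, $\bar J\le J$, with equality when $\sigma\ge s$. We call the following algorithm *meta task combination* (Meta-TC).

**Meta-training.** The algorithm builds a finite menu of kernels $k_\alpha$ with weights $\pi_\alpha$. For each nonempty $I\subseteq[N]$, each integer $p\ge1$ with $2^{p-1}\le\sqrt n$, and each $t\in\{1/m,2/m,\dots,1\}$, it does the following.

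1. Let $\mathcal B_{I,p}$ be the set of affine $w$ supported in $I$ with Euclidean norm $\|w\|\le2^p/\sqrt{|I|}$.
2. Choose a maximal $W\subseteq\mathcal B_{I,p}$ whose distinct points satisfy $\|\hat T_w-\hat T_{w'}\|_{\mathcal K}>t$.
3. For each $w\in W$, add $\hat k_w\in\arg\max_{k\in\mathcal K}\bar J(\hat T_w;k)$ to the menu, with weight $\big[2\binom N{|I|}^2\,2^p\,m\,|W|\big]^{-1}$.

The weights sum to at most one, because $\sum_{i=1}^N\binom Ni^{-1}\le2$.

**Adaptation by selection.** With $C_0$ the constant of Lemma 9, let $\hat k_{\rm sel}\in\mathcal K$ be the menu kernel maximizing
$$\bar J(\hat T;k_\alpha)-6C_0s^{-3}\sqrt{\log(1/(\pi_\alpha\delta))/m}.$$

**Adaptation by aggregation.** Let $B=\lceil32\log(2/\delta)\rceil$ and $q=\lfloor m/(2B)\rfloor$. If $q=0$, return any kernel. Otherwise proceed as follows.

1. Take $B$ disjoint blocks of $q$ target pairs. Let $\hat f_{\alpha l}$ be the empirical witness of $k_\alpha$ on block $l$.
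2. Form the functions $a\hat f_{\alpha l}+b$, clipped to $[-1,1]$, for $a,b\in m^{-1}\mathbb Z\cap[-m,m]$. Give each a prior weight proportional to $\pi_\alpha$.
3. Turn each remaining pair into one example $(Z,\ell)$ by a fair coin toss. Run $Q$-aggregation [7] with squared loss on these examples, obtaining $\hat g$.
4. Return $\hat k_{\rm agg}=\hat g\otimes\hat g$.

## 4 Theoretical Analysis

Let $\mathcal K=\{k_\omega:\omega\in\Omega\}$. Assumptions (A)–(C) are those of [1], with the kernel bound normalized to one.

- **(A)** $k_\omega(x,x)\le1$ for all $\omega$ and $x$.
- **(B)** $\Omega$ lies in the ball of radius $R_\Omega$ of a $D$-dimensional normed space.
- **(C)** $\|k_\omega-k_{\omega'}\|_\infty\le L_k\|\omega-\omega'\|$.
- **(D)** The target has $\sigma(T;k)\ge s$ for all $k\in\mathcal K$.

We write $\tilde D=D\log(2+2R_\Omega L_kn)$. All proofs are in Appendix A. We first recall the result to be improved.

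**Proposition 2 (Theorem 6 of [1]).** *Assume (A)–(C). Suppose $T^j$ is $\gamma$-related to $T$, meaning that $\sup_{k\in\mathcal K}|J(T;k)-J(T^j;k)|\le\gamma$. Suppose that $\sigma\ge s$ for $T^j$ on $\mathcal K$, and for $T$ on the combinations of the learned base kernels. With probability at least $1-2\delta$, Meta-MKL has regret at most $2(\gamma+\xi_n+\xi_m)$, where*
$$\xi_n=O\Big(s^{-2}n^{-1/3}\big[s^{-1}+\sqrt{D\log(R_\Omega n)+\log(1/\delta)}+L_k\big]\Big)$$
*and $\xi_m$ is the same expression with $(m,N,1,\sqrt N)$ in place of $(n,D,R_\Omega,L_k)$.*

**Definition 3 (Joint relatedness and width).** For affine $w$, nonempty $I\subseteq[N]$ and an integer $r\ge1$, let
$$
\gamma(w)=\sup_{k\in\mathcal K}|J(T;k)-\bar J(T_w;k)|,\qquad
d_r(I)=\inf_{\dim V\le r}\ \sup_{v\in\mathbb R^I,\ \|v\|\le1}\operatorname{dist}(T_v,V).
$$
Here $V$ is a linear space of pairs of signed measures, and distance is measured in $\|\cdot\|_{\mathcal K}$.

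Under (D), $\gamma(w)=0$ whenever $T=T_w$, however far $T$ is from each meta-task. The width $d_r(I)$ vanishes when the tasks in $I$ span at most $r$ dimensions, and in particular when $r=|I|$.

**Theorem 4 (Performance of Meta-TC).** *Assume (A)–(D). Fix any nonempty $I\subseteq[N]$, any affine $w$ supported in $I$, and any $r\ge1$. Put*
$$
\zeta_I=\sqrt{\frac{|I|+\tilde D+\log(1/\delta)}n},\qquad
\kappa=\log\binom N{|I|}+r\log\big(2m\sqrt{|I|}\,\|w\|\big)+\log\frac1\delta .
$$
*With probability at least $1-2\delta$,*
$$
\operatorname{Reg}(\hat k_{\rm agg})\le2\gamma(w)+\frac C{s^3}\Big[\|w\|\big(\zeta_I+d_r(I)\big)+\frac\kappa m\Big].
$$
*The same holds for $\hat k_{\rm sel}$ with $\sqrt{\kappa/m}$ in place of $\kappa/m$.*

The algorithm knows none of $I$, $w$ and $r$, and nothing is assumed about the meta-tasks. The proof uses (D) at only one learned kernel. Taking $I=\{j\}$ and $r=1$ returns us to the setting of Proposition 2.

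**Corollary 5 (One related task).** *Assume (A)–(D). Suppose $T^j$ also satisfies (D) and is $\gamma$-related to $T$. With probability at least $1-2\delta$,*
$$
\operatorname{Reg}(\hat k_{\rm agg})\le2\gamma+\frac C{s^3}\Bigg[\sqrt{\frac{\tilde D+\log(1/\delta)}n}+\frac{\log(2Nm/\delta)}m\Bigg].
$$

The factor $s^{-3}$ loses nothing against Proposition 2. That bound improves on the trivial bound $4/s$ only when $m,n\gtrsim s^{-6}$. In that range $s^{-3}n^{-1/2}\lesssim s^{-2}n^{-1/3}$, and likewise for $m$.

In the problem as posed in [1], all tasks are drawn from one distribution $\tau$. Relatedness then need not be assumed at all. Define
$$b_r(\tau)=\inf_{\dim V\le r}\big(\mathbb E_{T\sim\tau}\operatorname{dist}(T,V)^2\big)^{1/2}.$$

**Theorem 6 (Random tasks).** *Let $T,T^1,\dots,T^N$ be i.i.d. from $\tau$, and assume (A)–(D) almost surely. Run Meta-TC with $\delta=1/(2\min(N,m))$. For every $r\ge1$,*
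$$
\mathbb E\operatorname{Reg}(\hat k_{\rm agg})\le\frac C{s^3}\Bigg[\sqrt r\,b_r(\tau)+\frac rN+\sqrt{\frac{r\tilde D}{Nn}}+\sqrt{\frac rn}+\frac{r\log(2m)}m\Bigg].
$$
*The same holds for $\hat k_{\rm sel}$ with the last term replaced by its square root.*

Say that $\tau$ has *rank at most $r$* if it is supported in an $r$-dimensional linear space, so that $b_r(\tau)=0$. For example, the rank is at most $2h$ if every $P$ and $Q$ is a mixture of the same $h$ unknown class distributions. The parameter count $D$ is now compared with the total sample size $Nn$. No single task needs enough data to train a kernel.

Negative weights let the algorithm extrapolate. The synthetic experiment of [1] fixes $P$ and varies a Gaussian mixture $Q(\Delta)$, with meta-tasks on a grid in $[0.3,0.4]$ and the target at $\Delta=0.7$. For bounded $g$, the map $\Delta\mapsto Q(\Delta)g$ is analytic on $(-1,1)$. By the identity theorem and Hahn–Banach, $Q(0.7)$ lies in the $L_1$-closed affine hull of $\{Q(\Delta):0.3\le\Delta\le0.4\}$. Under (D), Lemma 9 then gives $\inf_w\gamma(w)\to0$ as the grid is refined, although no meta-task approaches the target. The price is a growing $\|w\|$.

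We next describe what combining the per-task kernels can and cannot achieve.

**Theorem 7 (Reach of Meta-MKL).**

*(a) Let $k_1,\dots,k_N$ satisfy (A) and be independent of the target sample, with $m\ge2$. Suppose $\sigma(T;k_\beta)\ge s$ for every convex combination $k_\beta=\sum_i\beta_ik_i$. Let $\hat\beta$ maximize the empirical criterion $\hat J_\lambda$ of [1] over the simplex, with $0<\lambda\le m^{-1/2}$. With probability at least $1-\delta$,*
$$\max_\beta J(T;k_\beta)-J(T;k_{\hat\beta})\le Cs^{-3}\sqrt{\log(2N/\delta)/m}.$$

*(b) For every $r\ge2$, there are $\mathcal K$ and $\tau$ of rank at most $r$, satisfying (A)–(D) with $D=r-1$, $R_\Omega=L_k=1$ and $s=1/5$, with the following property. Choose any $N$ kernels in $\mathcal K$ independently of $T\sim\tau$. With probability at least $1-Ne^{-(r-1)/8}$, every positive semidefinite linear combination of them has regret at least $0.009$.*

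Part (a) improves $\xi_m$ in Proposition 2 without changing the algorithm, apart from its regularization. Logarithmic dependence on $N$ is familiar from supervised kernel learning [12]. Part (b) holds whatever $n$ and $m$ are. On the same instance, Theorem 6 reaches any fixed accuracy with $N=O(r)$ and $n,m=O(r\log r)$.

Finally we give lower bounds. Call an algorithm *in-span* if it returns a positive semidefinite linear combination of members of $\mathcal K$. This includes Meta-KL and Meta-MKL from [1], as well as $\hat k_{\rm sel}$.

**Theorem 8 (Lower bounds).** *Let $m\le D$, $R_\Omega=L_k=1$ and $s=1/5$. Put $\nu=1$ for arbitrary algorithms and $\nu=1/2$ for in-span algorithms. In each case below there is a class $\mathcal K$ satisfying (A)–(C) such that every algorithm of the given type obeys the stated bound on some instance. All tasks in that instance satisfy (D).*

*(a) If $2\le N\le2^D$, then among instances with a $\gamma$-related meta-task,*
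$$\mathbb E\operatorname{Reg}\ge c\min\Big\{1,\ \gamma+\sqrt{\frac Dn}+\Big(\frac{\log N}m\Big)^\nu\Big\}.$$

*(b) If $2\le r\le D$, then among task distributions of rank at most $r$,*
$$\mathbb E\operatorname{Reg}\ge c\min\Big\{1,\ \frac rN+\Big(\frac{rD}{Nn}\Big)^\nu+\Big(\frac rm\Big)^\nu\Big\}.$$

Thus, up to logarithms of $m$ and $n$, Corollary 5 is optimal among all algorithms. When $n\ge m$, the bound of Theorem 6 for $\hat k_{\rm sel}$ is optimal among in-span algorithms. For arbitrary algorithms, the conditions $N\gg r$, $Nn\gg rD$ and $m\gg r$ are necessary for vanishing regret, and are sufficient up to logarithms when $n\ge m$. The proof of (a) also shows that no rule for choosing $\beta$ improves the rate in Theorem 7(a).

## 5 Conclusions

Auxiliary tasks can help even when none of them resembles the target. Affine combinations of tasks exploit this with a number of tasks linear in the rank, whereas combinations of per-task kernels can need exponentially many.

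These results are statistical. The menu can be exponentially large, and we give neither an efficient implementation nor experiments. As in [1], the guarantees concern the asymptotic power criterion $J$. We do not claim that the dependence on $s$ is sharp. For random tasks and unrestricted outputs, our upper and lower bounds differ in their dependence on $n$, and that rate remains open.

## A Proofs and Additional Analysis

We repeatedly use the volume bound: in a seminormed space of dimension at most $r$, a ball of radius $R$ contains at most $(1+2R/t)^r$ points at mutual distance greater than $t$.

### A.1 Estimating combined tasks

**Lemma 9.** *For pairs $A,A'$ of signed measures, $0\le\bar J(A;k)\le8/s$ and*
$$|\bar J(A;k)-\bar J(A';k)|\le C_0s^{-3}\|A-A'\|_k,$$
*where $C_0$ is an absolute constant.*

*Proof.* The rescaling in Definition 1 projects $\Psi_k(A)$ onto a Hilbert ball of radius 2, so it is 1-Lipschitz. On that ball, $0\le\eta\le8$. By (1), $\eta$ and $\sigma^2$ are fixed finite sums of bounded multilinear forms in the components of $\Psi_k$. They are therefore Lipschitz on the ball, with absolute constants. Finally, on $[0,8]\times\mathbb R$ the map $(x,y)\mapsto x/\sqrt{\max(y,s^2)}$ is $s^{-1}$-Lipschitz in $x$ and $4s^{-3}$-Lipschitz in $y$. ∎

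**Lemma 10.** *Fix $I$. With probability at least $1-\delta$, every $v\in\mathbb R^I$ satisfies $\|\hat T_v-T_v\|_{\mathcal K}\le17\zeta_I\|v\|$.*

*Proof.* First fix $k$ and a unit vector $v$. The vector $\Psi_k(\hat T_v-T_v)$ is a sum of $2n|I|$ independent centered terms. Since $\|(\varphi,\varphi\otimes\varphi)\|^2\le2$, its expected squared norm is at most $4/n$. Changing one observation of task $i$ changes its norm by at most $2\sqrt2|v_i|/n$. McDiarmid's inequality gives
$$
\Pr\Big(\|\hat T_v-T_v\|_k>\frac{2+\sqrt{8x}}{\sqrt n}\Big)\le e^{-x}. \tag{4}
$$

Take a $1/2$-net of the unit sphere with at most $5^{|I|}$ points. By (B) and (C), $\mathcal K$ contains a $1/n$-net in the supremum norm with at most $e^{\tilde D}$ points. Apply (4) to all pairs of net points, with $x=|I|\log5+\tilde D+\log(1/\delta)$. Passing from the net to the whole sphere costs a factor 2. Hence $\|\hat T_v-T_v\|_k\le12\zeta_I$ for all unit $v$ and all $k$ in the net.

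Replacing $k$ by a nearest net kernel changes $k+k^2$ by at most $3/n$. Each component of $\hat T_v-T_v$ has total variation norm at most $2\sqrt{|I|}$. By (3), the squared seminorm changes by at most $24|I|/n\le(5\zeta_I)^2$. ∎

### A.2 Adaptation

We use Theorem A of [7] in the following form. Take a finite dictionary of functions $g_i$ with values in $[-1,1]$, a prior $(p_i)$, and $m'$ i.i.d. examples with labels in $[-1,1]$. With its tuning parameters set to suitable absolute constants, $Q$-aggregation for squared loss returns $\hat g$ such that, with probability at least $1-e^{-x}$,
$$
\mathcal R(\hat g)\le\min_i\Big[\mathcal R(g_i)+C\,\frac{\log(1/p_i)+x}{m'}\Big]. \tag{5}
$$

**Lemma 11.** *Condition on the menu, and fix $\alpha$ with $\sigma(T;k_\alpha)\ge s$. Put $\Lambda=\log(2m/(\pi_\alpha\delta))$. Each of the following holds with probability at least $1-\delta$:*
$$
J(T;k_\alpha)-J(T;\hat k_{\rm sel})\le Cs^{-3}\sqrt{\Lambda/m},\qquad
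J(T;k_\alpha)-J(T;\hat k_{\rm agg})\le Cs^{-3}\Lambda/m .
$$

*Proof.* **Selection.** Apply (4) to the target sample and each menu kernel $k_{\alpha'}$, with $x=\log(1/(\pi_{\alpha'}\delta))\ge\log2$. By Lemma 9 and a union bound, with probability at least $1-\delta$ each error $|\bar J(\hat T;k_{\alpha'})-\bar J(T;k_{\alpha'})|$ is at most the corresponding penalty. Then $\bar J(T;\hat k_{\rm sel})$ is at least $\bar J(T;k_\alpha)$ minus twice the penalty of $\alpha$. The claim follows because $J\ge\bar J$, with equality at $k_\alpha$.

**Aggregation.** Write $f,\eta,\sigma,J$ for the quantities of $k_\alpha$ on $T$. Since $\|f\|_\infty^2\le\eta\le4$, we have $\sigma^2\le8\eta$, and so
$$s/8\le J\le4/s. \tag{6}$$
The claim is therefore trivial if $q=0$ or $m<3/s$. Assume otherwise, so that $q\ge m/(4B)$.

The minimizer $g=af+b$ in (2) has
$$a=\frac{4J}{\sigma(1+2J^2)}\le\frac{\sqrt2}s,\qquad |b|\le2a.$$
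Both coefficients lie in $[-m,m]$. For the empirical witness $\hat f$ of one block,
$$
\mathcal R(a\hat f+b)-\mathcal R(g)\le\frac1q\sum_{i=1}^qU_i+a^2\|\hat f-f\|^2,
$$
where the norm is the RKHS norm and
$$U_i=-2a\,\mathbb E_{Z,\ell}\big[(\ell-g(Z))\big(k_\alpha(Z,X_i)-k_\alpha(Z,Y_i)-f(Z)\big)\big].$$
The $U_i$ are independent and centered. They satisfy $|U_i|\le8a$, because $\mathcal R(g)\le1$.

Let $U=\sum_iU_i$ and $v=\mathbb EU^2$. We claim that $\Pr(U\le16a)\ge1/16$. If $v\le(8a)^2$, this follows from Chebyshev's inequality. Otherwise $\mathbb EU^4\le3v^2+(8a)^2v\le4v^2$, and Hölder's inequality gives $\mathbb E|U|\ge\sqrt v/2$. The negative part of $U$ then has mean at least $\sqrt v/4$, so $\Pr(U<0)\ge1/16$ by Cauchy–Schwarz.

Also $\mathbb E\|\hat f-f\|^2\le2/q$, so $\|\hat f-f\|^2\le64/q$ with probability at least $31/32$. Each block thus has excess risk at most $(16a+64a^2)/q$ with probability at least $1/32$. Some block does so with probability at least $1-e^{-B/32}\ge1-\delta/2$.

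Clipping does not increase the risk. Rounding $a$ and $b$ to the grid moves the clipped function by at most $3/m$, and its risk by at most $12/m$. The resulting dictionary element has prior weight at least $\pi_\alpha/(B(2m^2+1)^2)$. Apply (5) conditionally on the blocks, with $m'\ge m/2$ and $x=\log(2/\delta)$. Writing $J'=S(\hat g)=J(T;\hat k_{\rm agg})$ and using (2), we obtain, with probability at least $1-\delta$,
$$
\frac1{1+2J'^2}-\frac1{1+2J^2}\le C(1+a^2)\frac\Lambda m .
$$
If $J'<J$, the left side is at least $2J(J-J')/(1+2J^2)^2$. By the formula for $a$ and (6),
$$
(1+a^2)\frac{(1+2J^2)^2}{2J}=\frac{(1+2J^2)^2}{2J}+\frac{8J}{\sigma^2}\le Cs^{-3}.
$$
This proves the second bound. ∎

### A.3 Proof of Theorem 4

Since $w$ is affine, $\sqrt{|I|}\,\|w\|\ge1$. Choose $p\ge1$ with $2^{p-1}\le\sqrt{|I|}\,\|w\|<2^p$, and put
$$\rho=2^p/\sqrt{|I|}\le2\|w\|,\qquad e=\rho\,\big(18\zeta_I+d_r(I)\big).$$
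By Lemma 9, every kernel has regret at most $\gamma(w)+8/s$. The theorem is therefore trivial if $2e+1/m>1$, and we assume otherwise. Then $\|w\|\zeta_I\le1$, which gives $2^{p-1}\le\sqrt n$. Let $t$ be the smallest grid value that is at least $2e+1/m$, and let $W$ be the set built for $(I,p,t)$. We work on the event of Lemma 10.

**The set $W$ is small.** Choose $V$ of dimension at most $r$ with $\operatorname{dist}(T_v,V)\le\|v\|(d_r(I)+\zeta_I)$ for all $v\in\mathbb R^I$. For each $v\in W$ there is then $A_v\in V$ with $\|\hat T_v-A_v\|_{\mathcal K}\le e$. These points satisfy
$$\|A_v\|_{\mathcal K}\le2\|v\|_1+e\le2^{p+1}+1.$$
For distinct $v,v'\in W$ they satisfy $\|A_v-A_{v'}\|_{\mathcal K}>t-2e\ge1/m$. The volume bound gives $|W|\le(2^{p+3}m)^r$. Every menu entry from $W$ therefore has $\Lambda\le C\kappa$ in Lemma 11.

**The set $W$ yields a good kernel.** Since $w\in\mathcal B_{I,p}$ and $W$ is maximal, some $v\in W$ has $\|\hat T_v-\hat T_w\|_{\mathcal K}\le t$. Hence $\|\hat T_v-T_w\|_{\mathcal K}\le t+e\le3e+2/m$. By Lemma 9,
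$$\sup_{k\in\mathcal K}|J(T;k)-\bar J(\hat T_v;k)|\le\gamma(w)+C_0s^{-3}(3e+2/m).$$
Since $\hat k_v$ maximizes $\bar J(\hat T_v;\cdot)$, its regret is at most twice the right side.

The choice of $v$ does not depend on the target sample. Applying Lemma 11 to $\hat k_v$ completes the proof. ∎

Corollary 5 follows because $d_1(\{j\})=0$, and because $\bar J(T^j;\cdot)=J(T^j;\cdot)$ on $\mathcal K$.

### A.4 Proof of Theorem 6

We find small weights through the exchangeability of leverage scores, a standard device in regression (see, e.g., [13]). Regret is at most $4/s$, so we may assume $r\le m$.

Fix $V$ of dimension at most $r$, and put $b^2=\mathbb E\operatorname{dist}(T,V)^2$. Write $T^0=T$. Let $A^i\in V$ be a nearest point to $T^i$, chosen by a fixed rule, and put $e_i=\|T^i-A^i\|_{\mathcal K}$.

Form the matrix whose row $i\in\{0,\dots,N\}$ consists of the coordinates of $A^i$ followed by a 1. Let $\Pi$ be the orthogonal projection onto its column space, and let $h=\Pi_{00}$. The rows are exchangeable and $\operatorname{tr}\Pi\le r+1$, so $\mathbb Eh\le2r/N$. The event $G=\{h\le1/2\}$ therefore fails with probability at most $4r/N$.

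On $G$, put $w_i=\Pi_{0i}/(1-h)$ for $i\ge1$. Since $\Pi$ fixes each column, and $\sum_{i\ge0}\Pi_{0i}^2=h$,
$$
\sum_{i\ge1}w_iA^i=A^0,\qquad\sum_{i\ge1}w_i=1,\qquad\|w\|^2=\frac h{1-h}\le2h .
$$
Let $E=(\sum_{i\ge1}e_i^2)^{1/2}$. By Cauchy–Schwarz, Lemma 9 and (D),
$$d_r([N])\le E,\qquad\gamma(w)\le C_0s^{-3}(e_0+\|w\|E).$$
We have $\mathbb Ee_0\le b$ and $\mathbb E[\|w\|^2\mathbf 1_G]\le4r/N$. Cauchy–Schwarz and Jensen's inequality then give
$$
\mathbb E[\|w\|E\,\mathbf 1_G]\le2\sqrt r\,b,\qquad
\mathbb E\big[\log(\sqrt N\|w\|)\mathbf 1_G\big]\le\log(1+2\sqrt r).
$$

Conditionally on the tasks, apply Theorem 4 on $G$ with $I=[N]$. Our choice of $\delta$ gives $\zeta_{[N]}\le C\sqrt{(N+\tilde D)/n}$ and $\mathbb E[\kappa\mathbf 1_G]\le Cr\log(2m)$. The failure events contribute at most $(4/s)(4r/N+2\delta)$, and $2\delta\le1/N+1/m$. Taking expectations, and then the infimum over $V$, proves the first bound. The second follows in the same way, using $\mathbb E[\sqrt\kappa\,\mathbf 1_G]\le(\mathbb E[\kappa\mathbf 1_G])^{1/2}$. ∎

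### A.5 Proof of Theorem 7(a)

For a kernel $k$ and a pair $z=(x,y)$, put $\psi(z)=\varphi(x)-\varphi(y)$ and $H(z,z')=\langle\psi(z),\psi(z')\rangle$. Let $f=\mathbb E\psi$ and $M=\mathbb E\,\psi\otimes\psi$, with empirical versions $\hat f$ and $\hat M$. Then $\sigma^2=4(\langle f,Mf\rangle-\|f\|^4)$. The criterion of [1] is
$$\hat J_\lambda=\frac{\hat\eta}{\sqrt{\hat\sigma^2+\lambda}},\qquad\hat\sigma^2=4\big(\langle\hat f,\hat M\hat f\rangle-\|\hat f\|^4\big).$$
Here $\hat\eta$ is the $U$-statistic of $H$, which is within $8/m$ of $\|\hat f\|^2$.

Let $H_i$ correspond to $k_i$, and let $\Gamma$ be the empirical law of $z$ minus its true law. For the kernel $k_\beta$,
$$
\|\hat f-f\|^2=\sum_i\beta_i\iint H_i\,d\Gamma\,d\Gamma,\qquad
\|\hat M-M\|^2=\sum_{i,j}\beta_i\beta_j\iint H_iH_j\,d\Gamma\,d\Gamma .
$$
Each of these $N+N^2$ integrals is the squared norm of a centered average of bounded Hilbert-space vectors. Put $\zeta=\sqrt{\log(2N/\delta)/m}$. By the argument for (4) and a union bound, all the integrals are at most $C\zeta^2$ with probability at least $1-\delta$. On this event, for all $\beta$,
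$$|\hat\eta-\eta|+|\hat\sigma^2+\lambda-\sigma^2|\le C_1\zeta.$$
If $C_1\zeta>s^2/2$, the claim follows from $J\le4/s$. Otherwise both squared denominators are at least $s^2/2$. Then $\sup_\beta|\hat J_\lambda-J|\le Cs^{-3}\zeta$, which proves the claim. ∎

### A.6 Two families of tasks

Let $\mathcal X=[d]\times\{\pm1\}^2$, with points $(j,y,z)$. Densities are relative to the uniform law, whose expectation is $\mathbb E_0$. On $\mathbb R^d$ we now use $\langle u,v\rangle=d^{-1}\sum_ju_jv_j$, with norm $|\cdot|$.

Our classes have the form $\{k_u:u\in\{\pm1\}^d\}$ with $d\le D$. Given (A), such a class satisfies (B) and (C) in the supremum norm, with $R_\Omega=L_k=1$.

For each $u$ we add a point $x_u$ that no task charges. We set $k_u(x_u,x_u)=1$, and set all other kernel values involving added points to zero. Then $\sum_u\beta_uk_u$ is positive semidefinite only if every $\beta_u\ge0$. Since $J$ is scale invariant and the zero kernel has $J=0$, in-span outputs may be taken to be convex combinations.

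Both families have an amplitude $\varepsilon\in(0,1/2]$ and tasks $T[v]$ that are affine in $v\in[-1,1]^d$.

**Family 1.** For $\omega\in[-1,1]^d$, let $g_\omega=y(1+\omega_jz)/2$. If $P$ and $Q$ have densities $1-\theta_jz\pm ay$, then
$$Pg_\omega=-Qg_\omega=a/2,\qquad Pg_\omega^2+Qg_\omega^2=\tfrac12\big(1+|\omega|^2-2\langle\omega,\theta\rangle\big).$$
The kernel $g_\omega\otimes g_\omega$ therefore has
$$
\eta=a^2,\qquad J^{-2}=\frac2{a^2}\big(1+|\omega|^2-2\langle\omega,\theta\rangle\big)-2. \tag{7}
$$
Let $T[v]$ have $a=1/4$ and $\theta=\varepsilon v$, and let $k_u=g_{\varepsilon u}\otimes g_{\varepsilon u}$. Then $J^{-2}\ge22$, so $\sigma=\eta/J\ge\sqrt{22}/16>1/5$.

**Family 2.** Let $T[v]$ have densities $1\pm(y/4+\varepsilon v_jz)$, and let
$$k_u=\tfrac18\big[(y+yz)\otimes(y+yz)+(u_jz-yz)\otimes(u_jz-yz)\big].$$

Write $\operatorname{Ham}(\hat v,v)$ for the fraction of coordinates at which two sign vectors differ.

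**Lemma 12.** *There is an absolute $\varepsilon_0\in(0,1/16]$ such that the following holds for $\varepsilon\le\varepsilon_0$. Let the target be $T[v]$ with $v\in\{\pm1\}^d$. The output kernel determines a sign vector $\hat v$, by a rule not depending on $v$, such that:*

*(i) in Family 1, every output has $\operatorname{Reg}\ge\varepsilon^2\operatorname{Ham}(\hat v,v)/32$;*

*(ii) in Family 2, every convex combination has $\sigma\ge1/5$ and $\operatorname{Reg}\ge c\varepsilon\,(\operatorname{Ham}(\hat v,v)-1/8)$.*

*Proof.* (i) The difference $P-Q$ does not depend on $v$, so the output kernel determines its own witness $f$. Let $\hat v_j$ be the sign of $\mathbb E_0[yzf\mid j]$, with ties broken arbitrarily. The regression function is
$$
g^*=\mathbb E[\ell\mid Z]=\frac y{4(1-\varepsilon v_jz)}=\frac{g_{\varepsilon v}}{2(1-\varepsilon^2)}.
$$
By (2), $k_v$ is optimal among all kernels.

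Let $af+b$ be a best affine fit in (2). We may take $a\ge0$, because $Pf-Qf\ge0$. If $\hat v_j\ne v_j$, then $v_j\mathbb E_0[yz(af+b)\mid j]\le0$, whereas $v_j\mathbb E_0[yzg^*\mid j]\ge\varepsilon/4$. The density of $Z$ is at least $1/2$, so
$$
\mathcal R(af+b)-\mathcal R(g^*)\ge\tfrac12\mathbb E_0(af+b-g^*)^2\ge\frac{\varepsilon^2}{32}\operatorname{Ham}(\hat v,v).
$$
The claim follows from (2), since $x\mapsto1/(1+2x^2)$ is decreasing and 1-Lipschitz on $[0,\infty)$.

(ii) For the output $\sum_u\beta_uk_u$, put
$$\bar u=\sum_u\beta_uu,\qquad b=\langle\bar u,v\rangle,\qquad e=\sum_u\beta_u\langle u,v\rangle u.$$
Since $y,z,yz$ are orthonormal given $j$, the witness is $F/16$ with
$$F=y+(1-4\varepsilon b)yz+4\varepsilon e_jz.$$
Uniformly in $\beta$, $v$ and $d$, we have $PF=-QF=1/4+O(\varepsilon^2)$ and $\mathbb E_0F^2=2-8\varepsilon b+O(\varepsilon^2)$. Hence
$$
J^{-2}=\frac{2\,\mathbb E_0F^2}{(PF)^2}-2=62-256\,\varepsilon b+O(\varepsilon^2),\qquad\sigma=\frac{\sqrt{62}}{32}+O(\varepsilon).
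$$
The kernel $k_v$ has $b=1$, so $\operatorname{Reg}\ge c\varepsilon(1-b)-C\varepsilon^2$. With $\hat v=\operatorname{sign}\bar u$ we have $1-b\ge\operatorname{Ham}(\hat v,v)$. Both claims follow for small $\varepsilon_0$. ∎

### A.7 Proof of Theorem 7(b)

Use Family 1 with $d=r-1$ and $\varepsilon=1/2$. Let $\tau$ be uniform on $\{T[v]:v\in\{\pm1\}^d\}$, which has rank at most $d+1=r$.

A convex combination $\sum_i\beta_ik_{u^i}$ has witness $g_{\bar u/2}/4$, where $\bar u=\sum_i\beta_iu^i$. By (7), its criterion satisfies $J^{-2}=22+8|\bar u-v|^2$.

The $u^i$ are independent of $v$. By Hoeffding's inequality, $\langle u^i,v\rangle\le1/2$ for all $i$ with probability at least $1-Ne^{-d/8}$. On this event, $|\bar u-v|\ge\langle v-\bar u,v\rangle\ge1/2$ for every $\beta$. The regret is then at least $22^{-1/2}-24^{-1/2}>0.009$. ∎

### A.8 Proof of Theorem 8

We use Assouad's method [14]. Let $v$ be uniform on $\{\pm1\}^d$. Suppose that flipping any one coordinate changes the law of the data by Kullback–Leibler divergence at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$, so every estimator has $\mathbb E\operatorname{Ham}(\hat v,v)\ge3/8$.

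All our densities are at least $1/4$. Bounding the divergence by the $\chi^2$ divergence, one pair from $T[v]$ contributes at most $32\varepsilon^2/d$. Thus, if $v$ affects the data only through $m_*$ pairs from $T[v]$,
$$
m_*\varepsilon^2\le d/256\quad\Longrightarrow\quad\mathbb E\operatorname{Ham}(\hat v,v)\ge3/8. \tag{8}
$$

It suffices to prove a lower bound for each term separately. For terms with exponent $\nu$, we use Family 1 if $\nu=1$ and Family 2 if $\nu=1/2$. By Lemma 12, $\mathbb E\operatorname{Ham}\ge3/16$ then gives expected regret at least $c\varepsilon^{2\nu}$. For the other terms we use Family 1, which applies to all algorithms. In each case some fixed instance is at least as hard as the average.

**(a) The term in $\log N$.** Take $d=\lfloor\log_2N\rfloor$, and let the meta-tasks list all the $T[u]$, with repetitions if needed. The target is one of them, and $m_*=m$. Apply (8) with $\varepsilon^2=\varepsilon_0^2\min(1,d/m)$.

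**(a) The term $\gamma$.** Take $d=D$, and let every meta-task be $T[0]$. By (7), the values of $J^{-2}$ for $T[0]$ and $T[v]$ are at least 22 and differ by at most $64\varepsilon^2$. The two tasks are therefore $\varepsilon^2$-related. Apply (8) with $m_*=m\le D$ and $\varepsilon^2=\min(\gamma,\varepsilon_0^2)$.

**(a) The term $\sqrt{D/n}$.** Take $d=D$ and add a second copy of $\mathcal X$. Extend the feature defining $k_u$ so that it equals $g_{\varepsilon u}$ on the first copy and $g_u$ on the second. The target is $T[v]$ on the first copy. Let $T^1$ live on the second copy, with densities $1-\theta_jz\pm ay$, where
$$a^2=\frac1{8(1+\varepsilon^2)},\qquad\theta=\frac{2\varepsilon^2}{1+\varepsilon^2}\,v.$$
Let the other meta-tasks be $T[0]$. By (7), both $T^1$ and the target have
$$J^{-2}=30+32\varepsilon^2-64\varepsilon^2\langle u,v\rangle$$
at $k_u$. They are thus $0$-related, and $T^1$ satisfies (D) because $a^2\ge1/16$.

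Flipping one coordinate of $v$ costs divergence at most $32(m\varepsilon^2+4n\varepsilon^4)/D$. This is at most $1/8$ for $\varepsilon^2=c\min(1,\sqrt{D/n})$ with $c$ small. Lemma 12(i) gives the bound.

**(b) The term in $r/m$.** Take $d=r-1$ and let $\tau$ be uniform on the $T[v]$. The meta-samples are independent of the target, so $m_*=m$. Apply (8) with $\varepsilon^2=\varepsilon_0^2\min(1,d/m)$.

**(b) The term in $rD/(Nn)$.** Take $d=D$ and draw independent uniform sign vectors $v^1,\dots,v^r$. Let $\tau$ choose a uniform index $l\in[r]$ and return $T[v^l]$. Its rank is at most $r$.

Condition on the indices of all tasks. By Markov's inequality, with probability at least $1/2$ at most $2N/r$ meta-tasks share the target's index. In that case $m_*\le D+2Nn/r$. For $\varepsilon^2=c\min(1,rD/(Nn))$ with $c$ small, (8) applies conditionally. It gives $\mathbb E\operatorname{Ham}\ge3/16$ overall.

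**(b) The term $r/N$.** Use the same construction with $\varepsilon=\varepsilon_0$. Give mass $1/(2N)$ to each of $r'=\min(r-1,N)$ indices, and the remaining mass to one further index. The target's index appears in no meta-task with probability at least
$$\frac{r'}{2N}\Big(1-\frac1{2N}\Big)^N\ge\frac{r'}{4N}.$$
On this event $m_*=m\le D$, so (8) applies conditionally. Lemma 12(i) gives expected regret at least $cr'/N$, and $r'/N\ge\frac12\min(1,r/N)$. ∎
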